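# Linear Convergence of Natural Policy Gradient Does Not Survive Reparametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the linear convergence of natural policy gradient for log-linear policies extends to nonlinear parametrizations. We keep the log-linear policy class and compose it with a smooth map whose Jacobian has all singular values in $[e^{-\xi},e^{\xi}]$. For every $\xi>0$, we show that no randomized algorithm converges linearly, at a dimension-free rate, in the number $N$ of evaluations of the parametrization. This holds with a known environment, zero bias error, and the best possible mismatch coefficient and relative condition number. When the map is a change of coordinates, the optimal dimension-free rate for small $\xi$ is $N^{-\Theta(1/\xi)}$, and a recursive implementation of natural policy gradient attains it. With redundant parameters, the exponent drops to $O(1/\sqrt\xi)$, already for two states, two actions and $O_\xi(\log^4N)$ parameters.

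## 1 Introduction

Policy optimization methods search a parametrized family of policies for one with high expected reward. Among them, natural policy gradient (NPG) (Kakade, 2001) has the appealing property that its direction in policy space does not depend on the parameters used to describe the family. It is then natural to ask whether its convergence guarantees are equally independent of the parameters.

The strongest guarantees rely on geometrically increasing step sizes. Xiao (2022) obtained a linear rate in this way for tabular policies. Alfano and Rebeschini (2022) and Yuan et al. (2023) did so for log-linear policies, and Nanda and Chen (2026) recently gave distribution-free versions. In these settings a very long step costs no more than a short one, because the logits are linear in the parameters.

For general logits $f_\theta$, Alfano and Rebeschini (2022, Remark 4.8) propose to choose $\theta_{t+1}$ so that $f_{\theta_{t+1}}-f_{\theta_t}$ equals the step size times the estimated Q-function. They leave open how to solve this system, and name the extension as their main future direction. Linear rates for general parametrizations were later proved by Alfano et al. (2023) and Xiong et al. (2024). These rates count outer iterations and assume that a nonconvex fitting problem is solved accurately in each. For explicit NPG steps on smooth classes, Agarwal et al. (2021) give a rate of order $T^{-1/2}$. The lower bounds of Johnson et al. (2023), on the best linear rate, and of Barua and Khodadadian (2026), for a prescribed constant step size, concern tabular policies and do not address the cost of nonlinearity.

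We determine this cost for a very mild nonlinearity, $f_\theta=\Psi(\theta)^\top\phi$, where the Jacobian of $\Psi$ has singular values in $[e^{-\xi},e^\xi]$. The policy class and the span of the tangent features are those of the log-linear case, and the system above always has a solution. We prove the following.

- If $\Psi$ is a change of coordinates, every algorithm has worst-case error $N^{-O(1/\xi)}$ or larger after $N$ evaluations of $\Psi$ and its derivatives. For small $\xi$, an implementation of NPG achieves $N^{-\Omega(1/\xi)}$ on general MDPs, up to the usual error floor.
- If $\Psi$ has redundant parameters, the lower bound strengthens to $N^{-O(1/\sqrt\xi)}$. Moreover, no algorithm is polynomial in the number of parameters and the logarithm of the inverse accuracy.
- Plain NPG cannot beat $T^{-1/2}$ with any step-size schedule, and it may fail to approach the optimal value when the step sizes diverge.

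Our lower bounds use the method of hidden chains (Woodworth and Srebro, 2016; Carmon et al., 2020). The closest applications we know concern Polyak–Łojasiewicz functions (Yue et al., 2023), Gauss–Newton methods under a span condition (Yudin and Gasnikov, 2026), and fixed points (Jang and Ryu, 2026). The usual chain gains $N$ over a displacement of $\sqrt N$, so its conditioning deteriorates with its length. We instead arrange slow planar rotations along a binary tree, and straighten them near the axes so that their distortions do not accumulate. Slow rotations, and the approximate linearity of near-isometries that drives our upper bound, go back to John (1961); see also Benyamini and Lindenstrauss (2000, Chapter 14). The example for plain NPG interpolates between prescribed iterates, in the manner of Cartis et al. (2017).

Section 2 fixes the setting and Section 3 describes the parametrizations and the oracle model. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

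## 2 Setting

Let $(\mathcal S,\mathcal A,P,r,\gamma,\mu)$ be a Markov decision process (MDP) with finitely many actions, rewards in $[0,1]$, discount factor $\gamma\in(0,1)$ and starting distribution $\mu$. We write $V^\pi$ and $Q^\pi$ for the value functions of a policy $\pi$. Its normalized discounted state visitation distribution is $d^\pi_\mu$, and $d^\pi_\rho$ is the state-action version started from a distribution $\rho$ on $\mathcal S\times\mathcal A$. A superscript $\star$ refers to an optimal policy and a superscript $t$ to the $t$-th iterate. Performance is measured by
$$\Delta(\pi)=V^\star(\mu)-V^\pi(\mu).$$

### 2.1 Notation

We use $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for operator norms, and $e^{\pm\zeta}$ for the interval $[e^{-\zeta},e^\zeta]$. The constants $c,C>0$ and those in $O(\cdot)$ are universal and may change between occurrences. For features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, let $\Sigma_v=\mathbb E_v[\phi\phi^\top]$.

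Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi(x)+\chi(1-x)=1$. Then $\omega(x)=\chi(2-|x|)$ equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

## 3 Natural policy gradient and reparametrization

*Log-linear policies* — For $y\in\mathbb R^d$ let $\pi_y(a|s)\propto\exp(y^\top\phi(s,a))$. NPG starts at $y_0=0$ and sets $y_{t+1}=y_t+\eta_t\widehat w_t$, where $\widehat w_t$ estimates a minimizer $w_t$ of $\mathbb E_{d^t_\rho}(Q^t-w^\top\phi)^2$. Consider the following conditions, for all iterates.

- **(A1)** $\mathbb E_v(Q^t-w_t^\top\phi)^2\le\varepsilon_{\rm bias}$ for $v=d_\mu^\star\times\mathrm{Unif}_{\mathcal A}$ and $v=d_\mu^{t+1}\times\mathrm{Unif}_{\mathcal A}$.
- **(A2)** $\mathbb E_{d^t_\rho}((w_t-\widehat w_t)^\top\phi)^2\le\varepsilon_{\rm stat}$.
- **(A3)** $\nu_\mu=\|d^\star_\mu/\mu\|_\infty/(1-\gamma)<\infty$.
- **(A4)** $\Sigma_v\preceq\kappa\Sigma_\rho$ for $v=d_\mu^\star\times\mathrm{Unif}_{\mathcal A}$ and $v=d_\mu^{t}\times\mathrm{Unif}_{\mathcal A}$.

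**Theorem 3.1** (Alfano and Rebeschini, 2022, Theorem 4.7). *Under (A1)–(A4), with $\eta_t=\frac{1-\gamma}{\gamma}(1-1/\nu_\mu)^{-t}\log|\mathcal A|$,*
$$\Delta(\pi^T)\le\frac{2(1-1/\nu_\mu)^T}{1-\gamma}+\mathcal E,\qquad \mathcal E=\frac{4\nu_\mu}{1-\gamma}\left(\sqrt{\frac{|\mathcal A|\kappa\varepsilon_{\rm stat}}{1-\gamma}}+\sqrt{|\mathcal A|\varepsilon_{\rm bias}}\right).$$

The original statement has $2$ in place of $4$. We use the weaker constant, which is what the final recursion of its proof yields.

*Reparametrizations* — For $m\ge d$, let $\mathcal P_{m,d}(\xi,\beta)$ be the set of smooth maps $\Psi:\mathbb R^m\to\mathbb R^d$ such that $\Psi(0)=0$ and, everywhere, $\|D^2\Psi\|\le\beta$ and the $d$ singular values of $D\Psi$ lie in $e^{\pm\xi}$. The parameter $\theta$ represents the policy $\pi_{\Psi(\theta)}$.

Every such $\Psi$ is onto, as one sees by integrating $\dot\theta=D\Psi(\theta)^+y$, where $+$ denotes the pseudoinverse. If $m=d$, Hadamard's global inverse theorem shows that $\Psi$ is a diffeomorphism, so both $\Psi$ and $\Psi^{-1}$ are $e^\xi$-Lipschitz. The update proposed by Alfano and Rebeschini becomes
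$$\Psi(\theta_{t+1})=\Psi(\theta_t)+\eta_t\widehat w_t.\tag{1}$$
*Plain NPG* instead regresses $Q^t$ on the tangent features $D\Psi(\theta_t)^\top\phi$. For $m=d$ and exact regression, it reads
$$\theta_0=0,\qquad\theta_{t+1}=\theta_t+\eta_tD\Psi(\theta_t)^{-1}w_t.\tag{2}$$

*Oracle model* — An algorithm knows the MDP, $\phi$, $\xi$ and $\beta$. It may be randomized and has unlimited computing power. A *query* at any $\theta\in\mathbb R^m$ returns $\Psi(\theta)$ and its derivatives of all orders. After $N$ queries the algorithm outputs a parameter $\widehat\theta$. One query determines the exact value, policy gradient and Fisher matrix at $\theta$, so the model covers line searches, trust regions and inner loops on surrogate losses.

## 4 Main results

### 4.1 Lower bounds

We call an MDP with features *benign* if it is finite, has two actions, and satisfies the following, with $\rho=\mu\times\mathrm{Unif}_{\mathcal A}$:

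- every $Q^\pi$ equals $w^\top\phi$ for some $|w|\le2/(1-\gamma)$;
- $d^\pi_\mu=\mu$ for every $\pi$;
- $\frac12I\preceq\Sigma_\rho\preceq I$.

Then $\varepsilon_{\rm bias}=0$, $\kappa=1$ and $\nu_\mu=1/(1-\gamma)$. With exact regression, Theorem 3.1 gives $\Delta(\pi^T)\le2\gamma^T/(1-\gamma)$ in the log-linear parametrization.

In this subsection, $\gamma\in(0,1)$, $\xi,\beta\in(0,1]$ and $N\ge2$ are arbitrary.

**Theorem 4.1** (Changes of coordinates). *There is a benign instance with $d\le N^{C/\xi}$ such that, for every algorithm making $N$ queries, some $\Psi\in\mathcal P_{d,d}(\xi,\beta)$ gives*
$$\Delta(\pi_{\Psi(\widehat\theta)})\ge\frac{\beta}{1-\gamma}N^{-C/\xi}\qquad\text{with probability at least }1/2.$$

**Theorem 4.2** (Redundant parameters). *There are a benign instance with two states and $d=2$, and an integer $m\le e^{C/\sqrt\xi}\log^4N$, such that, for every algorithm making $N$ queries, some $\Psi\in\mathcal P_{m,2}(\xi,\beta)$ gives*
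$$\Delta(\pi_{\Psi(\widehat\theta)})\ge\frac{\beta}{1-\gamma}N^{-C/\sqrt\xi}\qquad\text{with probability at least }1/2.$$

For fixed $\xi,\beta,\gamma$, both $m$ and the logarithm of the inverse gap in Theorem 4.2 are polylogarithmic in $N$. Hence no algorithm reaches accuracy $\varepsilon$ with probability above $1/2$ in $\mathrm{poly}(m,\log(1/\varepsilon))$ queries.

For plain NPG the obstruction is stronger and appears in dimension three.

**Proposition 4.3** (Plain NPG). *For every sequence of positive step sizes and every $T\ge1$, there are a benign two-state instance and $\Psi\in\mathcal P_{3,3}(\xi,\beta)$ on which (2) satisfies*
$$\min_{t\le T}\Delta(\pi^t)\ge\frac{c}{1-\gamma}\min\{\xi,\sqrt{\beta/T}\}.$$
*If $\eta_t\to\infty$, there is such a pair with $\liminf_t\Delta(\pi^t)\ge c\xi/(1-\gamma)$.*

The policies of Alfano et al. (2023) carry a temperature outside the parametrization. This keeps their regression targets bounded, and Theorems 4.1 and 4.2 do not apply to such policies as stated. The dependence on the curvature nevertheless remains, even at constant accuracy.

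**Corollary 4.4** (External temperature). *Let the algorithm output $\pi_{\eta\Psi(\widehat\theta)}$ for any $\eta\ge0$ of its choice, and relax $\Psi(0)=0$ to $|\Psi(0)|\le1$. Then Theorems 4.1 and 4.2 hold with the gap $1/(400(1-\gamma))$, for $\beta=N^{C/\xi}$ and $\beta=N^{C/\sqrt\xi}$ respectively.*

### 4.2 Algorithm and matching rate

Let $m=d$, $0<\xi\le1/28$ and $k=\lfloor1/(28\xi)\rfloor$. To move $\Psi$ by a vector $v$, we solve a problem that is $2^k$ times smaller, extrapolate, and repeat once on the residual. Precisely, let $\mathrm{Step}_0(\theta,v)=D\Psi(\theta)^{-1}v$ and $\mathrm{Step}_{j+1}(\theta,v)=h+h'$, where
$$h=2^k\,\mathrm{Step}_j(\theta,2^{-k}v),\qquad v'=v-\Psi(\theta+h)+\Psi(\theta),\qquad h'=2^k\,\mathrm{Step}_j(\theta+h,2^{-k}v').$$

> **Algorithm 1: NPG with recursive extrapolation**
>
> **Input:** integers $T,n_0$ and the step sizes of Theorem 3.1. Set $\theta=0$.
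>
> For $t=0,\dots,T-1$:
> 1. Obtain $\widehat w_t$ for $\pi^t=\pi_{\Psi(\theta)}$ and set $y=\Psi(\theta)+\eta_t\widehat w_t$.
> 2. Let $j\ge0$ be the least integer with $2^{kj}\ge3\beta\eta_t|\widehat w_t|$.
> 3. Repeat $n_0$ times: $\theta\leftarrow\theta+\mathrm{Step}_j(\theta,y-\Psi(\theta))$.

**Theorem 4.5** (Upper bound). *Let $\Psi\in\mathcal P_{d,d}(\xi,\beta)$ with $0<\xi\le1/28$ and $\beta>0$. On any MDP, suppose that the iterates of Algorithm 1 satisfy (A1)–(A4), $|\widehat w_t|\le W$ and $\Sigma_{d^t_\rho}\preceq Z^2I$. Given $\varepsilon\in(0,1)$, let $T$ and $n_0$ be the least positive integers with*
$$(1-1/\nu_\mu)^T\le\frac{(1-\gamma)\varepsilon}4,\qquad 4^{n_0}\ge\frac{8\nu_\mu ZW}{\varepsilon}\sqrt{\frac{|\mathcal A|\kappa}{(1-\gamma)^3}}.$$
*Then $\Delta(\pi^T)\le\varepsilon+\mathcal E$. The algorithm uses only values and Jacobians, and makes at most*
$$2Tn_0\left(1+\frac{12\beta W\log|\mathcal A|}{\gamma\varepsilon}\right)^{56\xi}$$
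*queries.*

On benign instances with exact regression, $\mathcal E=0$, $W=2/(1-\gamma)$, and $Z^2=2$ because $d^t_\rho\le2\rho$. Since $Tn_0$ grows like $\log^2(1/\varepsilon)$, the error after $N$ queries is at most $N^{-1/(57\xi)}$ times a factor depending only on $\gamma,\beta,\xi$. Together with Theorem 4.1, this shows that **the optimal dimension-free rate under changes of coordinates is $N^{-\Theta(1/\xi)}$**. By Theorem 4.2, redundant parametrizations are strictly harder for small $\xi$.

**Remark 4.6** (The remaining gap). For $m\ge d$ and $\xi\le1$, replace Step by $\lceil15\beta|v|\rceil$ successive pseudoinverse steps on equal pieces of $v$. By Taylor's theorem the total residual is at most $e^2|v|/30\le|v|/4$. The proof of Theorem 4.5 then applies with exponent $1$ in place of $56\xi$, up to a constant factor. The optimal exponent of the rate with redundant parameters thus lies between $1$ and $C/\sqrt\xi$. We do not determine it.

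## 5 Analysis

### 5.1 Three tools

The first lemma turns a bound on the weights into a bound on the value. For $\delta\in(0,1)$ and $d\ge2$, let $\mathcal M(\delta,d)$ have states $s=(x,\sigma)\in\{\delta,1\}\times\{\pm1\}^{d-2}$, actions $a=\pm1$, uniform $\mu$, and
$$P(\cdot|s,a)=\mu,\qquad r(s,a)=\tfrac12(1+ax),\qquad\phi(s,a)=(ax,a\sigma,1).$$
This instance is benign, since $Q^\pi=r+\gamma V^\pi(\mu)$ and $\Sigma_\rho=\mathrm{diag}(\frac{1+\delta^2}2,1,\dots,1)$.

**Lemma 5.1.** *Write $y=(y_1,y',y_d)$ with $y'\in\mathbb R^{d-2}$. If $\delta y_1\le1+|y'|/2$, then $\Delta(\pi_y)\ge\delta/(200(1-\gamma))$ in $\mathcal M(\delta,d)$.*

*Proof.* We have $(1-\gamma)\Delta(\pi_y)=\mathbb E_\mu[x/(1+e^{2(xy_1+\sigma^\top y')})]$. Since $\mathbb E(\sigma^\top y')^4\le3|y'|^4$, the Paley–Zygmund inequality and symmetry give $\mathbb P(\sigma^\top y'\le-|y'|/2)\ge3/32$. Restricting to this event and to $x=\delta$ gives the lower bound $3\delta/(64(1+e^2))\ge\delta/200$. ∎

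The second lemma is the standard argument that a hidden chain is revealed one link at a time.

**Lemma 5.2.** *Let a smooth map be determined by independent random elements $X_1,\dots,X_n$. Let "$i$ is dormant at $\theta$" be an event determined by $(X_i,\theta)$, which fails with probability at most $1/(2n^2)$ for each fixed $\theta$. Suppose that, whenever $i,\dots,n$ are dormant at $\theta$, the answer to the query $\theta$ equals a fixed function $\Gamma_i(\theta,X_1,\dots,X_i)$. Then, for any algorithm making fewer than $n$ queries, with probability at least $1/2$ the index $n$ is dormant at every query and at the output.*

*Proof.* Simulate the algorithm, answering its $i$-th query with $\Gamma_i$, and count the output as the last point. The $i$-th simulated point is independent of $X_i,\dots,X_n$. By a union bound, with probability at least $1/2$ the indices $i,\dots,n$ are dormant at the $i$-th point for every $i$. On this event the simulated and true runs coincide, by induction. ∎

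In both applications, averaging then gives one realization of the map on which the algorithm fails with probability at least $1/2$.

The third lemma provides the rotations. Its essential feature is that a small input coordinate is not distorted at all.

**Lemma 5.3.** *Let $\zeta\in(0,1/2]$.*

**(a)** *There are $K\in[8,e^{C/\zeta}]$ and a smooth map $\tau:\mathbb R^2\to\mathbb R^2$, with $\|D^2\tau\|\le1$, such that:*

- *$\tau(z)=z$ for $|z|\le4$, and $\tau(z)=(z_2,-z_1)$ for $|z|\ge K/2$;*
- *$D\tau(z)$ is an orthogonal matrix times a symmetric matrix $S$ with eigenvalues in $e^{\pm\zeta}$, and $Se_i=e_i$ whenever $|z_i|\le1$.*

**(b)** *There are $K\in[8,e^{C/\sqrt\zeta}]$ and a smooth real function $(q,z)\mapsto h_q(z)$ on $[0,1]\times\mathbb R^2$, with $h_q(0)=0$ and first and second derivatives bounded by $K$, such that:*

- *$h_0(z)=z_1$ for $|z|\le4$, and $h_q(z)=z_2$ if $|z|\ge K/2$ or $q=1$;*
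- *at each point, $(\partial_ih_q)^2=\varsigma_ip_i$ for $i=1,2$, where $(p_1,p_2)$ is a probability vector, $\varsigma_i\in e^{\pm\zeta}$, and $\varsigma_i=1$ whenever $|z_i|\le1$.*

Both maps vanish at $0$ and have Lipschitz constant below $2$ in $z$. Hence
$$|\tau(z)|\ge K\ \Longrightarrow\ |z|>K/2,\qquad |h_q(z)|\ge K\ \Longrightarrow\ |z|>K/2.\tag{3}$$

*Proof.* We first describe a straightening operation. Let $f$ be a smooth map on $\mathbb R^2$ that is linear on $\{|z|\le4\}$ and on $\{|z|\ge K_0\}$, and whose derivatives of orders $2$ to $4$ are $O(\iota)$ for a small $\iota$. For $i=1,2$, let $g_i$ be a smooth function on the axis $z_i=0$. Assume that $g_i=\partial_if$ in those two regions and that $g_i-\partial_if=O(\iota)$ in $C^2$ norm along the axis. Define
$$E_1(z)=f(0,z_2)+z_1g_1(z_2)-f(z),\qquad E_2(z)=f(z_1,0)+z_2g_2(z_1)-f(z),$$
$$\tilde f=f+\omega(z_1)E_1+\omega(z_2)E_2.$$
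Since $E_2(z)=\int_0^{z_2}(g_2(z_1)-\partial_2f(z_1,t))\,dt$, and similarly for $E_1$, we have $\tilde f-f=O(\iota)$ in $C^2$ norm. Each correction vanishes for $|z|\ge K_0+2$ and on the disc $|z|\le4$, which contains $[-2,2]^2$. Therefore
$$\tilde f(z)=f(z_1,0)+z_2g_2(z_1)\qquad\text{for }|z_2|\le1,\tag{4}$$
and the symmetric identity holds for $|z_1|\le1$.

(a) In complex notation, let
$$f(z)=z\exp\!\big(-\tfrac{\mathrm i\pi}2\chi(\iota\log(|z|/4))\big),\qquad K_0=4e^{1/\iota}.$$
The $j$-th derivatives of the phase are $O(\iota|z|^{-j})$ for $1\le j\le4$. So $Df$ is within $O(\iota)$ of a rotation, and the derivatives of $f$ of orders $2$ to $4$ are $O(\iota)$. Straighten with $g_2=\mathrm i\,\partial_1f/|\partial_1f|$ and $g_1=-\mathrm i\,\partial_2f/|\partial_2f|$, and put $\tau=\tilde f$.

For $|z_2|\le1$, (4) shows that $\partial_2\tau=g_2$ is a unit vector orthogonal to $\partial_1\tau=\partial_1f(z_1,0)+z_2g_2'$. Thus $S=(D\tau^\top D\tau)^{1/2}$ fixes $e_2$. The other strip is symmetric. Take $\iota=c\zeta$ and $K=2K_0+4$.

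(b) Let $n=\lceil C/\sqrt\zeta\rceil$, $\iota=n^{-2}$, $\alpha=(1-q)\pi/(2n)$ and $b_k=n8^{n-k}$. Define
$$X_k=z_2\cos k\alpha+z_1\sin k\alpha,\qquad Y_k=z_1\cos k\alpha-z_2\sin k\alpha,$$
$$\omega_k=\omega\Big(\frac{X_k}{nb_k}\Big)\,\omega\Big(\frac{Y_k}{b_k}\Big),\qquad f=X_0+\sum_{k=0}^{n-1}\omega_k\,(X_{k+1}-X_k).$$
On the support of $\omega_{k+1}$ we have $|Y_k|\le(2+\pi)b_{k+1}<b_k$ and $|X_k|\le(2n+2)b_{k+1}<nb_k$. So $\omega_k=1$ near that support. Consequently, near every point, for some $k$,
$$f=X_k+\omega_k\cdot\big((\cos\alpha-1)X_k+\sin\alpha\,Y_k\big).$$
The last factor is $O(b_k/n)$ on the support of $\omega_k$. In the coordinates $(X_k,Y_k)$, the gradient of $f$ is therefore $(1+O(n^{-2}),O(n^{-1}))$, and the derivatives of orders $2$ to $4$ are $O(1/(nb_k))=O(\iota)$. In particular, $|\nabla f|^2=1+O(\iota)$ and $\partial_if\ge-O(1/n)$. Also, $f=X_n$ for $|z|\le4$, while $f=z_2$ if $|z|\ge K_0=4nb_0$ or $q=1$.

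Let $h_q=\tilde f$, using
$$g_i=\partial_if+\chi(4\partial_if-2)\Big(\sqrt{1-(\partial_{3-i}f)^2}-\partial_if\Big),$$
where the second term is read as zero when $\partial_if\le1/2$. This term is $O(\iota)$ in $C^2$ norm and vanishes where $|\nabla f|=1$. Thus $|\nabla h_q|^2=1+O(\iota)$ everywhere, $|\nabla h_q|=1$ on $[-1,1]^2$, and $h_1=z_2$. This proves the second property when both or neither of the coordinates are small.

By symmetry it remains to show that
$$(\partial_1h_q)^2=(1+O(\iota))\big(1-(\partial_2h_q)^2\big)\qquad\text{for }|z_2|\le1.$$
If $\partial_2f(z_1,0)\le3/4$, then $|\partial_2h_q|\le4/5$, and the claim follows from $|\nabla h_q|^2=1+O(\iota)$. Otherwise, (4) gives
$$1-(\partial_2h_q)^2=(\partial_1f)^2,\qquad\partial_1h_q=\partial_1f\cdot(1-z_2\,\partial_1^2f/g_2),$$
with $f$ evaluated at $(z_1,0)$, and the claim follows again.

Finally, all derivatives of $f$ in $(q,z)$ of orders $1$ to $3$ are bounded by a fixed power of $K_0$. The same then holds for the first two derivatives of $h$, so we may take $K=K_0^C$. ∎

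### 5.2 Changes of coordinates

Take $\tau$ and $K$ from Lemma 5.3(a) with $\zeta=\xi/2$. We define maps $\Phi_j$ on $\mathbb R^{2^j}$ and write $F_j$ for the first coordinate of $\Phi_j$. Let $\Phi_0$ be the identity. To obtain $\Phi_{j+1}(x,x')$, compute $(\Phi_j(x),\Phi_j(x'))$ and apply $z\mapsto K^j\tau(K^{-j}z)$ to the pair of coordinates $(F_j(x),F_j(x'))$.

**Lemma 5.4.** *For every $j\ge0$:*

1. *If $|F_j(x)|\ge K^j$, then near $x$ the function $F_j$ equals the last input coordinate, and no other output depends on that coordinate.*
2. *The singular values of $D\Phi_j$ lie in $e^{\pm\zeta}$.*
3. *$\|D^2\Phi_j\|\le3(2^j-1)$ and $|\Phi_j(x)-D\Phi_j(x)x|\le4K^j$.*
4. *$\Phi_j$ is the identity on $(-1,1)^{2^j}$. For $1\le k\le2^j$, on the set where $|x_i|<1$ for all $i\ge k$, the vector $\Phi_j(x)-x$ depends only on $x_1,\dots,x_k$ and vanishes beyond coordinate $k$.*

*Proof.* All claims hold for $j=0$. Assume them for $j$.

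For claim 1, suppose that $|F_{j+1}|\ge K^{j+1}$. By (3), the last rotation is locally $z\mapsto(z_2,-z_1)$. So $|F_j(x')|\ge K^j$, and claim 1 applies to the second copy.

For claim 2, let $G=D\Phi_j(x)\oplus D\Phi_j(x')$. Up to an orthogonal factor, $D\Phi_{j+1}=SG$. Here $S$ acts nontrivially only on those of the two rotated coordinates whose absolute value exceeds $K^j$. By claim 1, after permuting rows and columns, $G=I\oplus G'$, with the identity block occupying exactly those rows. Hence $SG=S'\oplus G'$, where $S'$ is the restriction of $S$. Both blocks have singular values in $e^{\pm\zeta}$.

For claim 3, the chain rule bounds the two quantities at level $j+1$ by
$$e^{2\zeta}+3e^\zeta(2^j-1)\le3(2^{j+1}-1),\qquad 2K^{j+1}+4\sqrt2\,e^\zeta K^j\le4K^{j+1}.$$
The second bound uses $|\tau(z)-D\tau(z)z|\le2K$, which holds because this expression vanishes for $|z|\ge K/2$.

For claim 4, suppose first that $k\le2^j$. Then $\Phi_j(x')=x'$, and claim 1 gives $|F_j(x)|<K^j$. So the last rotation is the identity and $\Phi_{j+1}(x,x')=(\Phi_j(x),x')$. If $k>2^j$, apply claim 4 to the second copy. The last rotation involves only coordinates $1$ and $2^j+1\le k$. ∎

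*Proof of Theorem 4.1.* Set
$$J=\lceil\log_2(N+2)\rceil,\qquad n=2^J,\qquad M=20K^J/\xi,\qquad p=\lceil2n^2M^2\rceil,$$
and let $\mathbb R^{d-1}=\mathbb R\times(\mathbb R^p)^{n-1}$. Let $v_1=e_1$, and let $v_2,\dots,v_n$ be independent uniform unit vectors in the $n-1$ blocks. With $U=(v_1,\dots,v_n)$, define
$$\Phi(x)=x+U\big(\Phi_J(U^\top x)-U^\top x\big),\qquad\lambda=\sqrt{1+|\theta|^2/M^2},\qquad\Psi_0(\theta)=\lambda\,\Phi(\theta/\lambda).$$
The factor $\lambda$ neutralizes queries of large norm, as does the soft projection of Carmon et al. (2020).

*Regularity.* The map $\Phi$ inherits claims 2 and 3 of Lemma 5.4. Writing $x=\theta/\lambda$, we have $|x|<M$, $\|D_\theta x\|\le1$ and
$$D\Psi_0(\theta)=D\Phi(x)+\big(\Phi(x)-D\Phi(x)x\big)x^\top/M^2.$$
The second term has norm at most $4K^J/M=\xi/5$. Since $e^{-\xi/2}-\xi/5\ge e^{-\xi}$ and $e^{\xi/2}+\xi/5\le e^\xi$ for $\xi\le1$, the singular values of $D\Psi_0$ lie in $e^{\pm\xi}$. Differentiating again gives $\|D^2\Psi_0\|\le6n+4K^J/M^2\le7n$. Therefore, with $L=7n/\beta$,
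$$\Psi(\theta,\theta_d)=(L\Psi_0(\theta/L),\theta_d)$$
belongs to $\mathcal P_{d,d}(\xi,\beta)$.

*Hiding.* Call $v_i$ dormant at $\theta$ if $|v_i^\top x|<1$. For $i\ge2$, Markov's inequality bounds the failure probability by $M^2/p\le1/(2n^2)$. If $v_i,\dots,v_n$ are dormant, claim 4 expresses $\Psi_0$ near $\theta$ in terms of $v_1,\dots,v_i$ alone. Since $N<n-1$, Lemma 5.2 applies to $v_2,\dots,v_n$.

*Value of the output.* With probability at least $1/2$, the output $(\theta,\theta_d)$ has $v_n$ dormant at $\theta/L$. Let $y=\Psi(\theta,\theta_d)$. Claim 1 and $|\theta|\le e(|y_1|+|y'|)$ give
$$|y_1|\le LK^J+K^J|\theta|/M\le LK^J+\tfrac13(|y_1|+|y'|).$$
Thus
$$|y_1|\le\tfrac32LK^J+\tfrac12|y'|.\tag{5}$$
Apply Lemma 5.1 with $\delta=1/(2LK^J)$. As $J=O(\log N)$ and $K\le e^{C/\xi}$, we obtain $\delta/200\ge\beta N^{-C/\xi}$ and $d\le N^{C/\xi}$. ∎

### 5.3 Redundant parameters

Take $h$ and $K$ from Lemma 5.3(b) with $\zeta=c\xi\le1/10$, where $c$ is chosen below. Write
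$$[A,B]_{R,q}=R\,h_q(A/R,B/R).$$
Let $J=\lceil\log_2(N+2)\rceil\ge2$, $\Lambda=4\sqrt J$ and $p=\lceil CK^8J^3/\zeta^6\rceil$, with $C$ sufficiently large.

Consider the complete binary tree of height $J$, with root $o$ and leaves at height $0$. The children of a node $u$ are $u0$ and $u1$. To keep the dimension low, nodes share coordinates. We split $\mathbb R^{(2J+1)p}$ into blocks of size $p$. The root has its own block. At each smaller height, the left children share one block and the right children share another.

For a node $u$ of height $j$, let $\ell_u=K^{2j-2}$ and
$$G_u(x)=\frac{\ell_u}{\Lambda}\sqrt{\frac2p}\sum_{i\in\mathrm{block}(u)}\sin\Big(\frac{\Lambda x_i}{\ell_u}+\varphi_{u,i}\Big),\qquad t_u=\frac{16}{\zeta^2}\big(|\nabla G_u|^2-1\big)^2,$$
where the phases $\varphi_{u,i}$ are independent and uniform on $[0,2\pi)$. If $t_u<4$, then $|\nabla G_u|^2\in e^{\pm\zeta}$. We use $t_u$ to switch off $G_u$ where it is badly conditioned. For leaves set $F_u=G_u$, and otherwise set
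$$B_u=[F_{u1},G_u]_{\ell_u,\,q'_u},\qquad q'_u=\chi\big(\chi(t_u-1)+\chi(t_{u1}-3)\big),$$
$$F_u=[F_{u0},B_u]_{K\ell_u,\,q_u},\qquad q_u=\chi\big(\chi(t_u-2)+\chi(t_{u0}-3)\big).$$

Since $|\nabla G_u|^2-1=\frac1p\sum_i\cos(2\Lambda x_i/\ell_u+2\varphi_{u,i})$, we have
$$|\nabla t_u|\le\frac{C\Lambda}{\zeta^2\ell_u\sqrt p},\qquad\|\nabla^2t_u\|\le\frac{C\Lambda^2}{\zeta^2\ell_u^2p},\qquad\|\nabla^2G_u\|\le1.\tag{6}$$
In each bracket above, $R\ge1$, and $R$ is at most $K^3$ times the scale $\ell$ of either node appearing in $q$. The choice of $p$ therefore ensures
$$KR|\nabla q|\le\frac{\zeta}{2J},\qquad R\|\nabla^2q\|\le1.\tag{7}$$

**Lemma 5.5.** *For every choice of phases:*

1. *If $|B_u(x)|\ge K\ell_u$, then $B_u=G_u$ near $x$. If $|F_u(x)|\ge K^2\ell_u$, then $F_u=G_u$ near $x$.*
2. *$|\nabla F_o|=1+O(\zeta)$ wherever $t_o<4$.*
3. *$|\nabla F_o|\le2$ and $\|\nabla^2F_o\|\le K^{CJ}$ everywhere.*

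*Proof.* Claim 1 follows by applying (3) to the inner bracket and then to the outer one.

For claim 2, we use
$$\nabla[A,B]_{R,q}=\partial_1h\,\nabla A+\partial_2h\,\nabla B+R\,\partial_qh\,\nabla q.\tag{8}$$
Note that $\nabla q=0$ wherever $q\in\{0,1\}$. Call $F_u$, $B_u$ or $G_u$ *clean* at a point if its gradient there equals $\nabla G_u$. By (8), $B_u$ is clean if $t_u\ge2$, and $F_u$ is clean if $t_u\ge3$. By claim 1, an input of a bracket is clean if its absolute value is at least that bracket's $R$.

We show by induction that, where $t_u<4$, a bracket at node $u$ of nesting depth $i$ has gradient norm within $i\zeta/(2J)$ of the interval $e^{\pm\zeta}$. If $q=1$, its gradient is that of its second input, and we are done. If $q<1$, the relevant child has $t<4$. Then both inputs satisfy the induction hypothesis, and clean inputs have squared gradient norm in $e^{\pm\zeta}$. There are two cases.

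- *Neither input is clean.* The bracket is then the outer one. Both inputs are smaller than $R$ in absolute value, $t_u<2$ and $t_{u0}<3$. So $q=0$, and the gradient is that of the first input.
- *Some input is clean.* The two input gradients are then orthogonal, because $F_{u0}$ and $F_{u1}$ do not depend on the block of $u$, and $B_u$ does not depend on the block of $u0$. By Lemma 5.3(b), the sum of the first two terms of (8) has squared norm $p_1\varsigma_1|\nabla A|^2+p_2\varsigma_2|\nabla B|^2$, with $\varsigma_i=1$ for an input that is not clean. Its norm thus stays in the interval of the induction hypothesis. By (7), the last term of (8) changes the norm by at most $\zeta/(2J)$.

The nesting depth is at most $2J$, which proves claim 2.

Where $t_u\ge4$, both $B_u$ and $F_u$ are clean, and $|\nabla G_u|\le\sqrt2$. So all these functions have gradient norm at most $2$ everywhere. By (7) and the chain rule, the Hessian of a bracket has norm at most $CK(1+\|\nabla^2A\|+\|\nabla^2B\|)$. Iterating $2J$ times proves claim 3. ∎

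*Proof of Theorem 4.2.* Rescale by setting $H(x)=K^{-2J}F_o(K^{2J}x)$ and $t(x)=t_o(K^{2J}x)$. By Lemma 5.5 and (6),
$$|H|\le\sqrt p,\qquad K|\nabla t|\le\zeta,\qquad|\nabla H|=1+O(\zeta)\ \text{ where }t<4.$$
The first two derivatives of $H$ and $t$ are bounded by $K^{CJ}$.

The function $H$ is bounded, so we add an unbounded direction and hide it behind rescaled copies of $H$. Let $M=K\sqrt p/\zeta$ and $p'=\lceil M^2\Lambda^2\rceil$, and let $v$ be uniform on $\{\pm1/\sqrt{p'}\}^{p'}$, independently of the phases. Write $\theta=(x^{(0)},x^{(1)},\bar x)$, with $x^{(0)},x^{(1)}\in\mathbb R^{(2J+1)p}$ and $\bar x\in\mathbb R^{p'}$. Put
$$\lambda=\sqrt{1+|\bar x|^2/M^2},\qquad l=\log_2\lambda,\qquad x_{[k]}=2^{-k}x^{(k\bmod2)}\quad(k\in\mathbb Z).$$
The function $\psi(z)=\cos(\frac\pi2\chi(|z|))$ vanishes outside $(-1,1)$ and satisfies $\sum_k\psi(l-k)^2=1$. Define
$$A=\sum_k\psi(l-k)\,2^kH(x_{[k]}),\qquad q=\chi\Big(\sum_k\omega(l-k)\,\chi\big(t(x_{[k]})-3\big)\Big),$$
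$$F=[A,v^\top\bar x]_{4\lambda,\,q}-4\lambda.$$
Near a given point, only the indices with $|l-k|\le2$ contribute. There are at most five, and each has $2^k\in[\lambda/4,4\lambda]$.

*Regularity.* We have $|\nabla\lambda|\le1/M$ and $|\nabla l|=O(1/(M\lambda))$. Three contributions to $\nabla F$ are $O(\zeta)$:

- the dependence of $A$ on $\bar x$ contributes $O(\sqrt p/M)$;
- the dependence on $q$ contributes at most $4K\lambda|\nabla q|=O(\zeta+K/M)$;
- the explicit dependence on $\lambda$ contributes $O(K/M)$, because $h_q(z)-z^\top\nabla h_q(z)=O(K)$.

What remains is $(\partial_1h\,\nabla_{(x^{(0)},x^{(1)})}A,\ \partial_2h\,v)$. If $q=1$, this vector is $(0,v)$. If $q<1$, every $k$ with $\psi(l-k)\ne0$ has $t(x_{[k]})<4$. There are at most two such indices and they have different parities, so $|\nabla_{(x^{(0)},x^{(1)})}A|=1+O(\zeta)$. In both cases $|\nabla F|=1+O(\zeta)$, which lies in $e^{\pm\xi}$ when $c$ is small.

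The second derivatives of a bracket are $O(K^3/R)$ in $(A,B,R)$, $O(K^2)$ when exactly one derivative is in $q$, and $O(KR)$ when both are. Also $\|\nabla^2\lambda\|\le1$, while $\|\nabla^2A\|$ and $\lambda\|\nabla^2q\|$ are at most $K^{CJ}$. The chain rule gives $\|\nabla^2F\|\le K^{CJ}$. Hence, with $L=K^{CJ}/\beta$,
$$\Psi(\theta,\theta_m)=\big(L\,(F(\theta/L)-F(0)),\ \theta_m\big)$$
belongs to $\mathcal P_{m,2}(\xi,\beta)$, where $m=2(2J+1)p+p'+1\le e^{C/\sqrt\xi}\log^4N$.

*Hiding.* Number the $n=2^{J+1}-1$ nodes in post-order: left subtree, right subtree, then the node itself. Let $X_i$ consist of the phases of node $i$, with $v$ included in $X_n$.

Call $u$ dormant at $\theta$ if $|G_u|<\ell_u$ and $t_u<1$ at each point $K^{2J}x_{[k]}$ with $|l-k|\le2$. For the root, require also that $|v^\top\bar x|<\lambda$. By Hoeffding's inequality, each of these at most eleven conditions fails with probability at most $2e^{-4J}$. For $J\ge2$ we have $22e^{-4J}\le1/(2n^2)$.

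At these points, claim 1 of Lemma 5.5 shows that a dormant node has $|F_u|<K^2\ell_u$ and, unless it is a leaf, $|B_u|<K\ell_u$. Suppose that nodes $i,\dots,n$ are dormant. The subtree of node $i$ involves only $X_1,\dots,X_i$. Now move up through its proper ancestors $u$.

- If $i$ lies in the left subtree of $u$, then $u$ and $u0$ are dormant. Locally, $q_u=0$ and $F_u=F_{u0}$.
- If $i$ lies in the right subtree, then $u$ and $u1$ are dormant. Locally, $B_u=F_{u1}$ and $q_u=\chi(\chi(t_{u0}-3))$. So $F_u$ involves only $F_{u1}$ and the left subtree, which precedes $i$.

Thus $H$ is given near each $x_{[k]}$ by a formula involving only $X_1,\dots,X_i$. Moreover, whenever the root is dormant, we have $q=0$ and $|A|<2\sqrt2\lambda$, so locally
$$F=A-4\lambda\in(-8\lambda,0).\tag{9}$$
The hypotheses of Lemma 5.2 therefore hold for $F$.

*Value of the output.* We can simulate $N$ queries to $\Psi$ with $N+1<n$ queries to $F$, the first at $0$. With probability at least $1/2$, (9) holds both at $0$ and at the rescaled output. The output then has $y_1\le8L$. Apply Lemma 5.1 to $\mathcal M(1/(8L),2)$, and use $K^{CJ}\le N^{C/\sqrt\xi}$ after enlarging the constant. ∎

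*Proof of Corollary 4.4.* In the two constructions, take $L=1/(2K^J)$ and $L=1/8$ respectively, and subtract $e_1$ from $\Psi$. The second derivatives satisfy the stated bounds. By (5) and (9), with probability at least $1/2$ the output has $y_1\le|y'|/2$. This inequality is preserved under multiplication by $\eta\ge0$, so Lemma 5.1 applies with $\delta=1/2$. ∎

### 5.4 Plain NPG

*Proof of Proposition 4.3.* Use the two-state MDP of $\mathcal M(\delta,2)$ with the features $(a,0,1)$ at $x=1$ and $(0,a,1)$ at $x=\delta$. This instance is benign, and the first two coordinates of $w_t$ are always $(1/2,\delta/2)$.

Fix a smooth function $b$, compactly supported in $(0,1)$, with $0\le b\le1$, $|b'|\le1$ and $c_0=\int b>0$. Let $l_t=\eta_t/2$ and $p_t=\sum_{k<t}l_k$. Define
$$\Psi(\theta)=(\theta_1,\theta_2-g(\theta_1),\theta_3),\qquad g(0)=0,\qquad g'(x)=\sum_{t<T}\min\{\xi,\beta l_t\}\,b\Big(\frac{x-p_t}{l_t}\Big).$$
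The summands have disjoint supports, so $|g'|\le\xi$ and $|g''|\le\beta$. The Jacobian and its inverse are shears of norm at most $1+\xi$. Hence $\Psi\in\mathcal P_{3,3}(\xi,\beta)$.

Since $g'(p_t)=0$, induction shows that $D\Psi(\theta_t)=I$ and that the first two coordinates of $\theta_t$ are $(p_t,\delta p_t)$. Writing $y_{t,2}$ for the second coordinate of $\Psi(\theta_t)$, we get, for $t\le T$,
$$y_{t,2}=\sum_{k<t}l_k\big(\delta-c_0\min\{\xi,\beta l_k\}\big),\qquad\Delta(\pi^t)\ge\frac{\delta}{2(1-\gamma)(1+e^{2y_{t,2}})}.$$
Take $\delta=c_0\min\{\xi/2,\sqrt{\beta/T}\}$. Each summand is at most $\delta^2/(4c_0\beta)\le1/T$, so $y_{t,2}\le1$. This proves the first claim.

If $\eta_t\to\infty$, extend the sum defining $g'$ to all $t$, which leaves it locally finite, and take $\delta=c_0\xi/2$. The summands of $y_{t,2}$ eventually equal $-\delta l_k$. So $y_{t,2}\to-\infty$, which proves the second claim. ∎

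### 5.5 The upper bound

The next lemma is a form of John's approximate linearity of near-isometries. We include a proof with dimension-free constants.

**Lemma 5.6.** *Let $\Psi\in\mathcal P_{d,d}(\xi,\beta)$ with $\xi\le1/10$. For all $\theta,h\in\mathbb R^d$ and all integers $k\ge0$,*
$$\big|\Psi(\theta+2^kh)-\Psi(\theta)-2^k(\Psi(\theta+h)-\Psi(\theta))\big|\le5k\xi\,2^k|h|.$$

*Proof.* Let $f(x)=\Psi(\theta+h+x)-\Psi(\theta+h)$. This map fixes $0$ and changes squared distances by a relative amount of at most $e^{2\xi}-1$. Applying the polarization identity to the pairs $(x,h)$ and $(x,-h)$ and adding gives
$$|\langle f(x),f(h)+f(-h)\rangle|\le2(e^{2\xi}-1)(|x|^2+|h|^2).$$
As $f$ is onto, we may choose $f(x)$ of length $|h|$ and parallel to $f(h)+f(-h)$. Then $|x|\le e^\xi|h|$, so
$$|f(h)+f(-h)|\le2(e^{4\xi}-1)|h|\le10\xi|h|.$$
This is the case $k=1$. For general $k$, apply it to $2^ih$, divide by $2^{i+1}$, and sum over $0\le i<k$. ∎

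**Lemma 5.7.** *In the setting of Theorem 4.5, let $|v|\le2^{kj}/(3\beta)$. Then $g=\mathrm{Step}_j(\theta,v)$ satisfies $|\Psi(\theta+g)-\Psi(\theta)-v|\le|v|/4$. It is computed with $2^j$ queries, the first at $\theta$.*

*Proof.* For $j=0$, Taylor's theorem bounds the residual by $\frac\beta2e^{2\xi}|v|^2\le|v|/4$.

For the inductive step, let $g_0=\mathrm{Step}_j(\theta,2^{-k}v)$. Its residual is at most $2^{-k}|v|/4$. Since $\Psi^{-1}$ is $e^\xi$-Lipschitz, $2^k|g_0|\le\frac54e^\xi|v|\le\frac75|v|$. Lemma 5.6 gives
$$|v'|\le|v|/4+7k\xi|v|\le|v|/2.$$
The same argument, applied to the second call, leaves a residual of at most $|v'|/2\le|v|/4$. The values $\Psi(\theta)$ and $\Psi(\theta+h)$ come from the first queries of the two calls, so the number of queries doubles. ∎

*Proof of Theorem 4.5.* Let $\theta_t$ be the parameter at the start of iteration $t$, and put $\widetilde w_t=(\Psi(\theta_{t+1})-\Psi(\theta_t))/\eta_t$. The policies of Algorithm 1 are exactly those of log-linear NPG with directions $\widetilde w_t$. By Lemma 5.7, $|\widetilde w_t-\widehat w_t|\le4^{-n_0}W$. So $\widetilde w_t$ satisfies (A2) with $\sqrt{\varepsilon_{\rm stat}}$ replaced by $\sqrt{\varepsilon_{\rm stat}}+4^{-n_0}ZW$. Theorem 3.1 and the choices of $T$ and $n_0$ give $\Delta(\pi^T)\le\varepsilon/2+\mathcal E+\varepsilon/2$.

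By the minimality of $T$, we have $\eta_t\le4\log|\mathcal A|/(\gamma\varepsilon)$ for $t<T$. Each of the $Tn_0$ calls to Step uses
$$2^j\le2(1+3\beta\eta_tW)^{1/k}$$
queries. Since $1/k\le56\xi$, the stated count follows. ∎

## 6 Conclusion

The linear rate of Alfano and Rebeschini (2022) depends on the log-linear coordinates, and not only on the policy class they describe. Once evaluations of the parametrization are counted, an arbitrarily small distortion $\xi$ replaces it with a polynomial rate. For changes of coordinates the optimal exponent has order $1/\xi$, and Algorithm 1 attains it by solving the system (1) approximately. Two questions remain: the exact exponent for redundant parameters, and whether similar bounds hold for specific architectures whose internal structure is available to the algorithm.
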